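\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}

\title{An exactly unbiased test for the equality of two error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_*}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\widehat{\Delta}}
\newcommand{\UU}{\widehat{\Delta^2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}

\begin{document}

\begin{abstract}
The leave-$p$-out estimator of the difference between two error rates is a $U$-statistic, and studentizing it gives a two-sided test whose level is correct in the limit. We ask whether a small modification of this test can be unbiased, in the sense of Neyman and Pearson, over all distributions. Let $n$ be the sample size and $g$ the learning set size. For $n\ge 2g+2$ and a bounded loss, we construct a randomized test whose rejection probability equals $\alpha$ whenever the error rates are equal and exceeds $\alpha$ whenever they differ. For $n\le 2g+1$, no such test exists in general. Under every distribution, the new test and the studentized one disagree with probability at most $C(g+1)/(ns)$, where $s$ is the standard deviation of the estimator and $C$ depends only on $\alpha$. This order is optimal. In particular, for standard deviations of order $n^{-1/2}$, exact unbiasedness is asymptotically free for all algorithms if and only if $g=o(\sqrt n)$.
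\end{abstract}
\maketitle

\section{Introduction}

A learning algorithm turns a data set into a prediction rule, and one often has to decide which of two algorithms suits a given population better. In the unconditional version of this problem, the parameter is the difference $\Delta$ of the two error rates, averaged over a learning set of prescribed size $g$. \citet{Fuchs} treated the leave-$p$-out estimator $\U$ as a $U$-statistic with $g+1$ arguments. For sample sizes $n\ge 2g+2$, they estimated its variance without bias, with the help of a second $U$-statistic $\UU$ for the square of $\Delta$. They also showed that the studentized two-sided test of $\Delta=0$ has the correct level as $n\to\infty$, provided that $g$ is fixed and $\U$ is non-degenerate.

Both estimators entering this test are unbiased at the given sample size. It is natural to ask whether the test can be unbiased, too. It would have to reject with probability exactly $\alpha$ under every distribution with $\Delta=0$, degenerate or not, and with larger probability under every other distribution. We ask when this is possible, and how far one has to move away from the studentized test to achieve it.

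Earlier work addresses parts of this question. \citet{McCormack} characterizes the existence of unbiased tests in multinomial models by separating polynomials, whose least degree is the required sample size. In the present setting, this point of view suggests rejecting with probability $\alpha+\min(\alpha,1-\alpha)\UU$. That test is unbiased, but its power does not increase with $n$. For means, there are asymptotically efficient procedures that respect the level in finite samples; see \citet{RW}, \citet{AM} and, more recently, \citet{Ming}, \citet{MTR} and \citet{ZD}. These bound the level from above and concern kernels with one argument. For $U$-statistics, \citet{Peel} give conservative empirical Bernstein inequalities, and \citet{LSZ} bound the error of the normal approximation after studentization. For error rates, \citet{LB} consider an exact binomial test on $\lfloor n/(g+1)\rfloor$ disjoint batches, and they bound the power of all black-box tests. We are not aware of a two-sided test of equal error rates that is both exactly unbiased and asymptotically equivalent to the studentized test.

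Our main result, Theorem~\ref{main}, provides such a test for all $n\ge 2g+2$. Its power at a distribution $P$ is
\[
\alpha+\Delta(P)^2\,w(P),\qquad w(P)>0,
\]
and it disagrees with the studentized test with probability at most $C(g+1)/(ns)$, where $s^2=\V(\U)$. The constant does not depend on $g$, $n$, $P$ or the algorithms, and the test does not need to know $s$. Theorem~\ref{threshold} shows that the condition $n\ge 2g+2$, which arose in variance estimation, is also the exact threshold for unbiased testing. Theorem~\ref{lower} shows that the order of the disagreement cannot be improved, and Corollary~\ref{root} locates a second threshold at $g\asymp\sqrt n$.

The test multiplies $\UU$, computed on a block of observations, by a positive function of the remaining observations, and averages over blocks. For a linear constraint and blocks of size one, such products appear in the description of unbiased estimators of zero by \citet{H77}. We choose the positive function by solving a second-order version of the equation of \citet{Stein}. The difficulty is that the result has to be a probability for \emph{every} sample, so the approximation errors must be controlled pointwise and uniformly in $g$.

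Section~\ref{defs} fixes the notation and collects the tools. Section~\ref{deleting} studies the deletion of observations from a fixed sample. Section~\ref{construction} defines the test, and Section~\ref{testing} establishes its properties. Section~\ref{sharp} contains the lower bounds, and Section~\ref{practice} comments on computation.

\section{Setting, notations and preliminaries}\label{defs}

\subsection{The estimators}

Let $Z_1,\dots,Z_n$ be independent predictor-response pairs with distribution $P$. Let $M$ and $M'$ be deterministic, measurable learning algorithms which are symmetric in their $g\ge1$ learning observations. Denote by $\Phi(z_1,\dots,z_g;z_{g+1})$ the loss of $M$ minus the loss of $M'$ when both are learnt on $z_1,\dots,z_g$ and tested on $z_{g+1}$. Our only assumption on the loss is $|\Phi|\le1$, which holds for the misclassification loss. Put
\[
m=g+1,\qquad \beta=m/n,\qquad [n]=\{1,\dots,n\},\qquad \Delta=\E(\Phi).
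\]
For an $m$-subset $S\subset[n]$, let $\Phi_0(S)$ be the average of $\Phi$ over the $m$ choices of a test observation in $S$.

For $A\subset[n]$, let $U_A$ be the average of $\Phi_0(S)$ over $S\subset A$. If $|A|\ge 2m$, let $Y_A$ be the average of $\Phi_0(S)\Phi_0(S')$ over disjoint $S,S'\subset A$, and put $\hat v_A=U_A^2-Y_A$. Thus $\E(Y_A)=\Delta^2$. The statistics of \citet{Fuchs} are
\[
\U=U_{[n]},\qquad \UU=Y_{[n]},\qquad \hat v=\hat v_{[n]};
\]
this way of writing $\hat v$ appears in \citet{WL}. We have $\E(\hat v)=s^2$, where $s^2=\V(\U)$, and $s^2\le\beta$ by \citet[Theorem 5.2]{H48}.

\subsection{Unbiased tests}

Fix $\alpha\in(0,1)$. Let $\gamma$ be the standard normal density and $z>0$ its $(1-\alpha/2)$-quantile. A test is a function $\varphi$ of the sample with values in $[0,1]$, the conditional probability of rejection. The studentized test is
\[
\varphi_0=1\{\hat v>0,\ |\U|\ge z\hat v^{1/2}\}.
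\]
Its value for $\hat v\le0$ does not affect our results. The probability that $\varphi$ and $\varphi_0$ reach different decisions is $\E|\varphi-\varphi_0|$.

\begin{definition}
A test has \emph{level} $\alpha$ if $\E(\varphi)\le\alpha$ whenever $\Delta=0$. It is \emph{unbiased} if, in addition, $\E(\varphi)\ge\alpha$ whenever $\Delta\ne0$.
\end{definition}

Throughout, $C$, $c$ and the constants implied by $O(\cdot)$ are positive and depend only on $\alpha$ and on the exponent of the norm under consideration. They may change from line to line.

\subsection{Averages over random subsets}

We write $\Es$ for the expectation over randomly chosen index sets, the sample being fixed, and $\|\cdot\|_p$ for the corresponding norms. The symbol $O_{L^p}(t)$ stands for a variable whose norm is at most $Ct$. If $p$ is unspecified, the statement holds for each fixed $p\ge2$. The Euclidean norm is $\|\cdot\|$, and $(k)_j=k(k-1)\cdots(k-j+1)$.

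We use the Hoeffding decomposition for sampling without replacement \citep{BG,Filmus}. Let $\psi$ be a function on the $r$-subsets of a set $A$ of size $N\ge 2r$, and let $\psi_{A'}$ be its average over the $r$-subsets of $A'\subset A$. There is an orthogonal decomposition $\psi=\psi^{(0)}+\dots+\psi^{(r)}$ with
\[
\psi^{(0)}=\psi_A,\qquad \psi^{(1)}_{A'}=|A'|^{-1}\sum_{i\in A'}a_i,\qquad \sum_{i\in A}a_i=0.
\]
Let $\pi_j$ be the mean square of $\psi^{(j)}$. For a uniform $k$-subset $A'$ with $k\ge r$, the variables $\psi^{(j)}_{A'}$ are orthogonal, and
\begin{equation}\label{spec}
\Es\bigl(\psi^{(j)}_{A'}\bigr)^2=\frac{(r)_j(N-k)_j}{(k)_j(N-r)_j}\,\pi_j\le\Bigl(\frac{r(N-k)}{k(N-r)}\Bigr)^j\pi_j.
\end{equation}
For a uniform pair of disjoint $r$-subsets, the eigenvalues of the Kneser graph \citep{Lovasz} give
\begin{equation}\label{kneser}
\Es\,\psi(S)\psi(S')=\sum_{j=0}^r(-1)^j\frac{(r)_j}{(N-r)_j}\,\pi_j.
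\end{equation}

Finally, martingale differences $d_j$ with conditional variances $\tau_j^2$ satisfy
\begin{equation}\label{burk}
\Bigl\|\sum_j d_j\Bigr\|_p\le C\Bigl\|\sum_j\tau_j^2\Bigr\|_{p/2}^{1/2}+C\bigl\|\max_j|d_j|\bigr\|_p
\end{equation}
\citep[Theorem 21.1]{Burk}. Sums sampled without replacement are dominated in convex order by sums sampled with replacement \citep[Theorem 4]{H63}. Hence, for $x\in\mathbb R^n$ and a uniform $k$-subset $A\subset[n]$,
\begin{equation}\label{linear}
\sum_{i\in A}x_i=\frac kn\sum_{i=1}^n x_i+O_{L^p}\bigl(\sqrt{k/n}\,\|x\|+\max_i|x_i|\bigr).
\end{equation}

\section{Deleting observations from a fixed sample}\label{deleting}

In this section and the next, $n\ge16m$ and the sample is fixed and arbitrary. We abbreviate $u=\U$.

\subsection{First and second differences}

For distinct $i,j\in A$, put
\[
J_A(i)=U_A-U_{A\setminus i},\qquad
Q_A(i,j)=U_A-U_{A\setminus i}-U_{A\setminus j}+U_{A\setminus\{i,j\}}.
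\]
All other entries of the vector $J_A$ and the array $Q_A$ are zero. Note that $\sum_iJ_A(i)=0$.

\begin{proposition}\label{diff}
Let $|A|=k\ge4m$ and $\beta_k=m/k$. Then
\[
\max_i|J_A(i)|\le2\beta_k,\quad \|J_A\|^2\le C\beta_k,\quad \|Q_A\|\le C\beta_k,\quad \hat v_A=\|J_A\|^2+O(\beta_k^2).
\]
\end{proposition}

\begin{proof}
A fraction $\beta_k$ of the $m$-subsets contains $i$, which gives the first bound. Now decompose $\psi=\Phi_0$ on $A$, so that $\sum_j\pi_j\le1$. By~\eqref{spec}, the components of order above one vanish on $A\setminus i$, and those of order above two vanish on $A\setminus\{i,j\}$. Therefore $J_A(i)=a_i/(k-1)$ and
\[
\|J_A\|^2=\frac{km\,\pi_1}{(k-1)(k-m)},\qquad
Q_A(i,j)=\psi^{(2)}_{A\setminus\{i,j\}}-\frac{J_A(i)+J_A(j)}{k-2}.
\]
The second bound follows, and with it $\|J_A\|^2/k\le C\beta_k^2$. By~\eqref{spec}, the squares of $\psi^{(2)}_{A\setminus\{i,j\}}$ sum to at most $C\beta_k^2$, which proves the third bound. Finally, \eqref{kneser} gives $\hat v_A=m\pi_1/(k-m)+O(\beta_k^2)$, and the first term equals $(1-1/k)\|J_A\|^2$.
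\end{proof}

For $|A|=k$, define
\[
R_A=\bigl(k\|J_A\|^2+m^2/k\bigr)^{1/2},\qquad \rho=n^{-1/2}R_{[n]}.
\]
By Proposition~\ref{diff},
\begin{equation}\label{rho}
\beta^2\le\rho^2\le C\beta,\qquad \rho^2/n\le C\beta^2,\qquad \hat v=\rho^2+O(\beta^2).
\end{equation}

\begin{proposition}\label{moments}
Let $|A|=k\ge4m$. Then
\begin{equation}\label{grad}
\sum_{i\in A}(R_{A\setminus i}-R_A)^2\le Cm^2/k.
\end{equation}
If $A$ is a uniform $k$-subset of $[n]$, then
\[
R_A=\sqrt n\,\rho+O_{L^p}(m/\sqrt k),\qquad
U_A=u+O_{L^p}\bigl(\rho\sqrt{(n-k)/k}+m/k\bigr).
\]
\end{proposition}

\begin{proof}
Write $J=J_A$ and $G_i=J_A-J_{A\setminus i}$. The vector $G_i$ has entry $J(i)$ in position $i$ and entry $Q_A(i,j)$ in position $j\ne i$. Since the entries of each $J_{A\setminus j}$ sum to zero, $\sum_iQ_A(i,j)=-J(j)$. Thus $\sum_iG_i=0$. Moreover, Proposition~\ref{diff} gives
\[
\|G_i\|\le C\beta_k,\qquad \sum_i\|G_i\|^2=\|J\|^2+O(\beta_k^2),\qquad \sum_i\langle J,G_i\rangle^2\le C\beta_k^2\|J\|^2.
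\]
Consequently, the numbers
\[
d_i=R_{A\setminus i}^2-R_A^2=(k-1)\bigl(\|G_i\|^2-2\langle J,G_i\rangle\bigr)-\|J\|^2+\frac{m^2}{k(k-1)}
\]
have mean $O(\beta_k^2)$ over $i\in A$, and
\[
\sum_id_i^2\le Ck^2\beta_k^2(\|J\|^2+\beta_k^2)=C(m^2/k)R_A^2.
\]
As $|R_{A\setminus i}-R_A|\le|d_i|/R_A$, this proves~\eqref{grad}. The identity
\[
R_{A\setminus i}-R_A=\frac{d_i-(R_{A\setminus i}-R_A)^2}{2R_A}
\]
and the bound $R_A\ge m/\sqrt k$ show that the mean of $R_{A\setminus i}-R_A$ is $O(mk^{-3/2})$.

Now obtain sets $[n]=A_n\supset\dots\supset A_k$ by deleting one uniformly chosen index at a time. The step of $R$ from $A_j$ to $A_{j-1}$ has conditional mean $O(mj^{-3/2})$, conditional variance $O(m^2/j^2)$ and size $O(m/\sqrt j)$. Summing the means and applying~\eqref{burk} to the centred steps proves the statement on $R_A$.

Along the same chain, $U_{A_j}$ is a martingale. Its steps are bounded by $2m/k$, and their conditional variances are $\|J_{A_j}\|^2/j\le R_{A_j}^2/j^2$. The sum of these has $L^{p/2}$-norm at most $C(n\rho^2+m^2/k)(1/k-1/n)$. Another application of~\eqref{burk} finishes the proof.
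\end{proof}

\subsection{A positive substitute for $\hat v$}

We need a version of $\hat v$ that is positive and is an exact average over subsets. Let $n_0=\lfloor n/2\rfloor$.

\begin{definition}
For $|A|\ge n_0$, let $V_A$ be the average of $R_H^2/n+\beta|U_H|$ over the $n_0$-subsets $H\subset A$. Put
\[
v=V_{[n]},\qquad \sigma=\sqrt v,\qquad \bs=\sigma+|u|,\qquad \delta=\beta/\sigma.
\]
\end{definition}

The summand $\beta|U_H|$ will provide power against degenerate alternatives. The statistic $V_A$ depends only on the observations in $A$, and $\beta^2\le V_A\le C\beta$. In particular, $\delta\le1$. From now on, $H$ denotes a uniform $n_0$-subset of $[n]$. Proposition~\ref{moments} yields
\begin{equation}\label{V}
v=\rho^2+\beta|u|+O(\beta\rho),\qquad V_H=v+O_{L^p}(\beta\rho).
\end{equation}
Hence $\rho^2\le\sigma^2+C\sigma\rho$, so that $\rho\le C\sigma$ and $v=\rho^2+O(\beta\bs)$.

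\subsection{Mixed moments of a block and its complement}

The best block size will turn out to be about $n\delta^2$. We measure the distance of a block size $\ell$ from this value by
\[
\mu_\ell(\sigma)=y_\ell+y_\ell^{-1},\qquad y_\ell=\frac{\sigma}{\beta}\sqrt{\ell/n}.
\]

\begin{proposition}\label{mixed}
Let $4m\le\ell\le n/4$ and $\mu=\mu_\ell(\sigma)$. For a uniform $\ell$-subset $B\subset[n]$, put $D_1=(U_{B^c}-u)/\sigma$ and $D_2=(V_{B^c}-v)/v$. Then
\begin{equation}\label{norms}
\|Y_B\|_p\le C\mu^4\delta^{-2}\bs^2,\qquad \|D_1\|_p\le C\mu\delta,\qquad \|D_2\|_p\le C\delta.
\end{equation}
Furthermore, the following equations hold up to errors $O(\mu^6\delta\bs^2)$:
\begin{gather*}
\Es(Y_B)=u^2-v,\qquad \Es(Y_BD_1)=-2u\sigma,\qquad \Es(Y_BD_1^2)=2v,\\
\Es(Y_BD_2)=\Es(Y_BD_1D_2)=\Es(Y_BD_2^2)=0.
\end{gather*}
\end{proposition}

\begin{proof}
Put $\theta=\ell/n$, so that $\delta/\mu\le\sqrt\theta\le\mu\delta$. We have $|Y_B|\le U_B^2+CR_B^2/\ell$. Proposition~\ref{moments} therefore gives
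\[
\|Y_B\|_p\le C(u^2+\rho^2/\theta+\beta^2/\theta^2),\qquad \|D_1\|_p\le C(\sqrt\theta+\delta),
\]
and likewise $\|Y_{H^c}\|_p\le C\bs^2$. The bound on $\|D_2\|_p$ follows from~\eqref{V} by Jensen's inequality. This proves~\eqref{norms}. For $p=2$, formula~\eqref{spec} with $r=n_0$ gives the better bound
\[
\|D_2\|_2\le C\sqrt\theta\,\delta\le C\mu\delta^2.
\]
H\"older's inequality with exponents $4,4,2$ now settles $\Es(Y_BD_1D_2)$ and $\Es(Y_BD_2^2)$. The statement on $\Es(Y_B)=u^2-\hat v$ follows from~\eqref{rho} and~\eqref{V}.

For the three remaining moments, write $\langle\psi\rangle=\Es(Y_B\psi_{B^c})$. If $\psi_A$ is the average of a function on $r$-subsets with $r\le n_0$, then
\begin{equation}\label{transfer}
\langle\psi\rangle=\Es(Y_{H^c}\psi_H),
\end{equation}
because both sides are the average of $\Phi_0(S)\Phi_0(S')\psi(I)$ over all disjoint triples $S,S',I$. In particular, $\langle V-v\rangle=O(\bs^2\beta\rho)$ by the Cauchy--Schwarz inequality. This settles $\Es(Y_BD_2)$.

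Next, put $a_i=(n-1)J_{[n]}(i)$. Let $\Lambda_A$, $T_A$ and $W_A$ be the averages over $A$ of $a_i$, of $a_ia_j$ with $i\ne j$, and of $a_i^2/n$, respectively. For $|A|=k$,
\begin{equation}\label{square}
\Lambda_A^2=\frac{k-1}{k}T_A+\frac nkW_A.
\end{equation}
Since $\Lambda$ is the first-order component of $U$, formula~\eqref{spec} gives
\begin{equation}\label{rest}
\|U_{B^c}-u-\Lambda_{B^c}\|_2\le C\theta\beta,\qquad \|U_A-u-\Lambda_A\|_2\le C\beta\quad(A=H,H^c).
\end{equation}
For $A=H$ or $A=H^c$, formula~\eqref{linear} gives $\Lambda_A=O_{L^p}(\rho)$ and $W_A=\rho^2+O_{L^p}(\beta\rho)$. Using~\eqref{square}, \eqref{rho} and Propositions~\ref{diff} and~\ref{moments}, we obtain
\[
T_A=\Lambda_A^2-2\rho^2+O_{L^p}(\beta\rho),\qquad \hat v_A=2\rho^2+O_{L^p}(\beta\rho).
\]
Together with~\eqref{rest}, this shows
\begin{equation}\label{Yhalf}
Y_{H^c}=u^2+2u\Lambda_{H^c}+T_{H^c}+O_{L^{4/3}}(\beta\bs).
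\end{equation}

Let $e_r$ be the average of $a_{i_1}\cdots a_{i_r}$ over distinct indices. As $e_1=0$, Newton's identities give
\begin{gather*}
e_2=-\frac{\sum a_i^2}{(n)_2}=-\rho^2+O(\beta^2),\qquad e_3=\frac{2\sum a_i^3}{(n)_3}=O(\beta\rho^2),\\
e_4=\frac{3(\sum a_i^2)^2-6\sum a_i^4}{(n)_4}=3\rho^4+O(\beta^2\rho^2).
\end{gather*}
From~\eqref{transfer}, \eqref{rest} and~\eqref{Yhalf} we get
\[
\langle U-u\rangle=2ue_2+e_3+O(\beta\bs^2)=-2uv+O(\beta\bs^2),
\]
which settles $\Es(Y_BD_1)$. In the same way, up to errors $O(\beta\sigma\bs^2)$,
\[
\langle T\rangle=u^2e_2+2ue_3+e_4=-u^2\rho^2+3\rho^4,\qquad
\langle W\rangle=\rho^2\langle1\rangle=u^2\rho^2-\rho^4.
\]
For $k=n-\ell$, both coefficients in~\eqref{square} are $1+O(\theta)$. Hence
\[
\langle\Lambda^2\rangle=2v^2+O\bigl((\delta+\theta)\sigma^2\bs^2\bigr).
\]
Finally, $\|\Lambda_{B^c}\|_4\le C\mu\beta$ by~\eqref{linear}. H\"older's inequality, \eqref{norms} and~\eqref{rest} give
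\[
\bigl|\langle(U-u)^2\rangle-\langle\Lambda^2\rangle\bigr|\le C\mu^4\delta^{-2}\bs^2\cdot\mu\beta\cdot\theta\beta\le C\mu^6\delta\sigma^2\bs^2,
\]
since $\theta\le\sqrt\theta\le\mu\delta$. This settles $\Es(Y_BD_1^2)$.
\end{proof}

\section{A rejection probability built from $\UU$}\label{construction}

\subsection{A second-order Stein equation}

Let $\xi$ have the distribution function $\lambda(y)=\frac12(1+y/\sqrt{1+y^2})$. It is symmetric with $\E|\xi|=1$, and $\lambda(-y)$ is of exact order $(1+y)^{-2}$ for $y\ge0$. For $x\in\mathbb R$ and $\eps>0$, we smooth the two-sided rejection region by
\[
b(x,\eps)=\Pr(|x+\eps\xi|>z)=\lambda\Bigl(\frac{x-z}{\eps}\Bigr)+\lambda\Bigl(\frac{-x-z}{\eps}\Bigr).
\]
This function is even in $x$ and strictly increasing in $|x|$. Its normal mean $\bar b(\eps)=\int b(x,\eps)\gamma(x)\,dx$ satisfies $|\bar b-\alpha|\le\eps$, because shifting a standard normal variable by $y$ changes the probability of $[-z,z]$ by at most $|y|$. Put
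\[
d=\bigl||x|-z\bigr|,\qquad \omega(x,\eps)=\eps+(1+d/\eps)^{-2}.
\]
Then
\begin{equation}\label{omega}
\bigl|b-1\{|x|>z\}\bigr|\le C\omega,\qquad \omega\le C\bigl(\eps+\min(b,1-b)\bigr).
\end{equation}
Indeed, the left-hand side of the first inequality is at most $\Pr(\eps|\xi|\ge d)$. For the second one, both $\lambda((|x|-z)/\eps)$ and its complement are at least $\lambda(-d/\eps)$, and $b$ differs from $\lambda((|x|-z)/\eps)$ by at most $\lambda(-z/\eps)\le C\eps$.

\begin{proposition}\label{stein}
The function
\[
F(x,\eps)=\frac1{\gamma(x)}\int_x^\infty(y-x)\bigl(b(y,\eps)-\bar b(\eps)\bigr)\gamma(y)\,dy
\]
is even in $x$, is strictly positive, and solves
\begin{equation}\label{ode}
(x^2-1)F-2x\,\partial_xF+\partial_x^2F=b-\bar b.
\end{equation}
For $0\le j,k\le3$, it satisfies $(1+|x|)^{j+2}\,|\partial_x^j(\eps\partial_\eps)^kF|\le C\omega/\eps$.
\end{proposition}

\begin{proof}
Equation~\eqref{ode} states that $\partial_x^2(\gamma F)=(b-\bar b)\gamma$. The right-hand side is even and has integral zero, so $F$ is even. As $b$ increases strictly on $[0,\infty)$, we have $\int_x^\infty(b-\bar b)\gamma>0$ for $x>0$. Thus $\gamma F$ decreases strictly to zero on $[0,\infty)$, and $F>0$.

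For the bounds, let $x\ge0$, $r=(\eps\partial_\eps)^k(b-\bar b)$ and $F_k=(\eps\partial_\eps)^kF$. Since $|\lambda^{(j)}(y)|\le C(1+|y|)^{-2-j}$ for $1\le j\le6$, we have
\[
|r|\le C,\qquad |\partial_x^jr|\le C\eps^{-j}(1+d/\eps)^{-2-j}\quad(1\le j\le3).
\]
For $x\le z+1$, the function $\gamma F_k$ and its first two derivatives are bounded. Its third derivative is $\partial_x(\gamma r)=O(\omega/\eps)$. This proves the claim there, as $\omega/\eps\ge1$. For $x\ge z+1$, we have $|\partial_x^jr|\le Cx^{-j}$. Differentiation of
\[
F_k(x,\eps)=\int_0^\infty t\,r(x+t,\eps)\,e^{-tx-t^2/2}\,dt
\]
then gives $|\partial_x^jF_k|\le Cx^{-j-2}$.
\end{proof}

\subsection{Definition of the test}

The best block size depends on the data. We therefore mix the block sizes in
\[
\mathscr L=\{4m,16m,64m,\dots\}\cap[1,n/4]
\]
with the weights $\chi_\ell(\sigma)=\mu_\ell(\sigma)^{-12}/\sum_{k\in\mathscr L}\mu_k(\sigma)^{-12}$. The numbers $y_\ell$ form a geometric progression with ratio two. For $\beta\le\sigma\le C\sqrt\beta$, the first is at most $C$ and the last is at least $1/4$. So one of the $\mu_\ell$ is bounded, and
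\begin{equation}\label{weights}
\sum_{\ell\in\mathscr L}\chi_\ell\,\mu_\ell^{11}\le C\sum_{\ell\in\mathscr L}\mu_\ell^{-1}\le C.
\end{equation}

\begin{definition}\label{test}
Let $c_0=2/\min(\alpha,1-\alpha)$ and $L\ge1$. Regarding $u\in\mathbb R$ and $v=\sigma^2>0$ as variables, put $x=u/\sigma$, $\eps=L\beta/\sigma$ and
\[
f_\ell(u,v)=\frac{\chi_\ell(\sigma)\,F(x,\eps)}{(1+c_0\eps)\,v}.
\]
Define
\begin{equation}\label{phi}
\varphi=\alpha+\sum_{\ell\in\mathscr L}\binom n\ell^{-1}\sum_{|B|=\ell}Y_B\,f_\ell(U_{B^c},V_{B^c}).
\end{equation}
\end{definition}

Single summands of~\eqref{phi} can be large and of either sign. Their average is nevertheless a probability.

\begin{proposition}\label{pointwise}
There is an $L$, depending only on $\alpha$, such that every sample satisfies
\[
0\le\varphi\le1,\qquad \bigl|\varphi-1\{|u|>z\sigma\}\bigr|\le C\omega(u/\sigma,L\beta/\sigma).
\]
\end{proposition}

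\begin{proof}
Until $L$ is chosen, no constant depends on it. On $F$, the operators $\sigma\partial_u$ and $2v\partial_v$ act as $\partial_x$ and $-x\partial_x-\eps\partial_\eps$. Applying $v\partial_v$ up to three times to the factor $\chi_\ell/((1+c_0\eps)v)$ gives a bounded multiple of that factor. Proposition~\ref{stein} therefore yields
\begin{equation}\label{deriv}
\sigma^jv^k\,|\partial_u^j\partial_v^kf_\ell|\le C\,\frac{\Omega_\ell}{\bs^2}\quad(j+k\le3),\qquad\text{where }\ \Omega_\ell=\frac{\chi_\ell\,\omega}{\eps(1+c_0\eps)}.
\end{equation}
Expand $f_\ell(U_{B^c},V_{B^c})$ to second order around $(u,v)$, multiply by $Y_B$ and average over $B$. By Proposition~\ref{mixed} and~\eqref{deriv}, the Taylor polynomial contributes
\begin{equation}\label{poly}
(u^2-v)f_\ell-2uv\,\partial_uf_\ell+v^2\partial_u^2f_\ell+O(\mu_\ell^6\delta\,\Omega_\ell).
\end{equation}

To bound the remainder, put $X_1=1+|D_1|/\delta$ and $X_2=1+|D_2|/\delta$. Then $\|X_1\|_p\le C\mu_\ell$ and $\|X_2\|_p\le C$. Mark by a prime the values at any point of the segment from $(u,v)$ to $(U_{B^c},V_{B^c})$. We have
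\[
|u'-u|\le\beta(X_1-1),\qquad |\sigma'-\sigma|\le\beta(X_2-1),\qquad \sigma,\sigma'\ge\beta.
\]
It follows that $X_2^{-1}\le\sigma'/\sigma\le X_2$ and $\bs/\bs'\le X_1X_2$. Since $d/\eps=||u|-z\sigma|/(L\beta)$, also $\omega'\le CX_1^2X_2^2\,\omega$. The other factors in~\eqref{deriv} depend only on $\sigma$ and change by at most a fixed power of $X_2$. So the bounds on the third derivatives grow along the segment by a factor of at most $CX_1^4X_2^C$. By~\eqref{norms} and H\"older's inequality, the remainder contributes at most
\[
C\,\Omega_\ell\,\bs^{-2}\delta^3\,\Es\bigl(|Y_B|X_1^7X_2^C\bigr)\le C\mu_\ell^{11}\delta\,\Omega_\ell.
\]

By~\eqref{ode}, the main term of~\eqref{poly} is $\chi_\ell(b-\bar b)/(1+c_0\eps)$. Sum over $\ell$, and use~\eqref{weights} and $\delta/\eps=1/L$. This gives
\[
|\varphi-K|\le\frac CL\cdot\frac{\omega}{1+c_0\eps},\qquad\text{where }\ K=\alpha+\frac{b-\bar b}{1+c_0\eps}.
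\]
On the other hand, $|\bar b-\alpha|\le\eps$ and the choice of $c_0$ imply
\[
(1+c_0\eps)K\ge b+\eps,\qquad (1+c_0\eps)(1-K)\ge1-b+\eps.
\]
By~\eqref{omega}, we conclude that $|\varphi-K|\le(C/L)\min(K,1-K)$. Choosing $L=\max(C,1)$ gives $0\le\varphi\le1$. The second assertion follows from $|K-b|\le C\eps$ and~\eqref{omega}.
\end{proof}

\section{Testing}\label{testing}

\subsection{Exact level, unbiasedness and power}

The sample is now random again.

\begin{theorem}\label{main}
Let $n\ge2g+2$. For any two algorithms $M$ and $M'$, there is a test $\varphi$ with the following properties under every distribution $P$.
\begin{enumerate}
\item[(a)] $\E(\varphi)=\alpha+\Delta^2w(P)$, where $0<w(P)<\infty$.
\item[(b)] If $s>0$, then $\E|\varphi-\varphi_0|\le C\,\dfrac{g+1}{ns}$.
\item[(c)] If $\Delta\ne0$, then $1-\E(\varphi)\le C\bigl((s+\beta)/|\Delta|\bigr)^{1/2}$.
\end{enumerate}
The constant $C$ depends only on $\alpha$.
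\end{theorem}

No assumption on degrees or non-degeneracy is made. For fixed $g$ and a non-degenerate distribution, the bound in~(b) is of order $n^{-1/2}$. By~(c) and $s^2\le\beta$, the power tends to one uniformly over all alternatives with $|\Delta|$ bounded away from zero, as soon as $g=o(n)$.

\begin{proof}
If $n<16m$, take $\varphi=\alpha+\min(\alpha,1-\alpha)\UU$. Then~(a) holds, while~(b) and~(c) are trivial because $\beta>1/16$ and $\beta/s\ge\sqrt\beta$. Otherwise, take Definition~\ref{test} with the $L$ of Proposition~\ref{pointwise}.

(a) The two factors of each summand in~\eqref{phi} depend on disjoint sets of observations. The first has expectation $\Delta^2$. The second is strictly positive, and it is bounded since its arguments range over a compact subset of the domain of $f_\ell$.

(b) Put $\Gamma=||u|-z\rho|/\beta$. We first show that every sample satisfies
\begin{equation}\label{compare}
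|\varphi-\varphi_0|\le C\beta/\rho+C(1+\Gamma)^{-2}.
\end{equation}
By~\eqref{V},
\begin{equation}\label{sr}
|\sigma-\rho|\le C\beta\Bigl(1+\frac{|u|}{\sigma+\rho}\Bigr).
\end{equation}
As $\beta|u|/\sigma\le\beta z+||u|-z\sigma|$, this implies $1+\Gamma\le C(1+d/\eps)$. Together with $\rho\le C\sigma$, it shows that $\omega$ is bounded by the right-hand side of~\eqref{compare}. By Proposition~\ref{pointwise}, only the case $\varphi_0\ne1\{|u|>z\sigma\}$ remains. If $\hat v\le0$, then $\rho\le C\beta$ by~\eqref{rho}. If $\hat v>0$, then $|u|$ lies between $z\sigma$ and $z\hat v^{1/2}=z\rho+O(\beta)$, and~\eqref{sr} gives $\Gamma\le C$. In both cases~\eqref{compare} holds.

We may assume $s\ge2\beta$. Let $\rho_i=n^{-1/2}R_{[n]\setminus i}$, which does not depend on $Z_i$. By~\eqref{grad}, $\sum_i(\rho-\rho_i)^2\le C\beta^2$, so the inequality of \citet{ES} gives $\V(\rho)\le C\beta^2$. The unbiasedness of $\hat v$ and~\eqref{rho} give $\E(\rho^2)=s^2+O(\beta^2)$. Hence $\E(\rho-s)^2\le C\beta^2$, and
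\[
\E(\beta/\rho)\le2\beta/s+\Pr(\rho<s/2)\le C\beta/s.
\]

For the second term of~\eqref{compare}, we use the following consequence of \citet[Theorem 2.1]{CS} and the Cauchy--Schwarz inequality. Let $\xi_i$ be centred functions of $Z_i$ with $\sum_i\E(\xi_i^2)=1$. Let $D$ be a statistic, and let $D^{(i)}$ be any statistic not depending on $Z_i$. Then the Kolmogorov distance of $\sum_i\xi_i+D$ from the standard normal law is at most
\[
6.1\sum_i\E|\xi_i|^3+(\E D^2)^{1/2}+\Bigl(\sum_i\E(D-D^{(i)})^2\Bigr)^{1/2}.
\]
In the Hoeffding decomposition with respect to $P$, the component of order $j$ of $\U$ has $(m)_j/(n)_j\le\beta^j$ times the variance of the corresponding component of $\Phi_0$. Thus
\[
\U-\Delta=s_1\sum_i\xi_i+\zeta,\qquad s_1^2\ge s^2-\beta^2,\qquad |\xi_i|\le2\beta/s_1,
\]
where $\E(\zeta^2)\le\beta^2$. Let $\zeta_i$ be the conditional expectation of $\zeta$ given all observations but $Z_i$. Then $\sum_i\E(\zeta-\zeta_i)^2\le\max_{j\ge2}j\beta^j=2\beta^2$. Take $D=(\zeta\pm z(\rho-s))/s_1$, and form $D^{(i)}$ from $\zeta_i$ and $\rho_i$ in the same way. The Kolmogorov distance is then at most $C\beta/s$. So each of $\U\pm z\rho$ falls into any given interval of length $\beta$ with probability at most $C\beta/s$. Summing over consecutive intervals gives $\E(1+\Gamma)^{-2}\le C\beta/s$, which proves~(b).

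(c) We may assume that $\eta=(s+\beta)/|\Delta|\le1$. The event $|u|\ge|\Delta|/2$ fails with probability at most $4\eta^2$. On this event $\eps\le C\sqrt\eta$, because $v\ge\beta|u|$ by Jensen's inequality. Also, $v\le C(\rho^2+\beta|u|)$, so the expectation of $v/u^2$ over this event is at most $C\eta$. Outside a set of probability $C\eta$, we therefore have $|x|\ge z+1$ and $\omega\le2\eps\le C\sqrt\eta$. Proposition~\ref{pointwise} completes the proof.
\end{proof}

\subsection{Unbiased confidence sets}

The proof uses only that $\Phi_0$ is symmetric and bounded by one. For $t\in[-1,1]$, it can thus be applied to the kernel $(\Phi_0-t)/2$, giving a test $\varphi_t$ of $\Delta=t$. Draw one independent uniform variable on $[0,1]$, and retain those $t$ for which it exceeds $\varphi_t$. Under every $P$, the resulting set contains $\Delta$ with probability exactly $1-\alpha$, and any other value with strictly smaller probability. For each $t$, it disagrees with the interval $\U\pm z\hat v^{1/2}$ about the inclusion of $t$ with probability at most $C\beta/s$. We do not claim that the set is always an interval.

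\section{The conditions on the learning set size are sharp}\label{sharp}

In this section, the responses are $0$ and $1$, and the loss is the misclassification loss. The lower bounds also hold for tests with complete knowledge of the two algorithms.

\subsection{Existence criterion}

Let the predictor take the values $0,1,2$. Let $M$ predict $1$ at $x$ exactly when the learning set contains the observation $(x,1)$, and let $M'$ always predict $0$. The next argument follows the algebraic approach of \citet{McCormack}.

\begin{theorem}\label{threshold}
For this pair of algorithms and $n\le2g+1$, every unbiased test has power $\alpha$ under all distributions.
\end{theorem}

\begin{proof}
Write $p_x$ and $q_x$ for the probabilities of $(x,1)$ and $(x,0)$, and put $h(t)=1-(1-t)^g$. Then $\Delta=\sum_x(q_x-p_x)h(p_x)$. After eliminating $q_2$, this is a polynomial of degree $g+1$ in five free variables. It is affine in $(q_0,q_1)$, with coefficients $h(p_0)-h(p_2)$ and $h(p_1)-h(p_2)$. These two polynomials are coprime: a common factor cannot involve $p_1$, and the second one has a constant leading coefficient in $p_1$. Hence $\Delta$ is primitive as a polynomial in $q_0$.

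For an unbiased test, $\Pi=\E(\varphi)-\alpha$ is a polynomial of degree at most $n$ in the same variables. Choose an interior point with $q_x=p_x$ for all $x$ and $p_0\ne p_2$. Near this point, the equation $\Delta=0$ defines $q_0$ as a rational function $q^*$ of the other variables. We have $\Pi\le0$ at $q_0=q^*$ and $\Pi\ge0$ on both sides of it. So $\Pi$ and $\partial\Pi/\partial q_0$ vanish at $q^*$, on an open set of the other variables and therefore identically. By Gauss's lemma, $\Delta^2$ divides $\Pi$. Since $\Delta^2$ has degree $2g+2>n$, it follows that $\Pi=0$.
\end{proof}

\subsection{The order of the disagreement}

Now let the predictor take the values $0,\pm1,\pm2$. Let $M$ predict $1$ exactly when the test predictor is $1$ or one of the $g+1$ learning and test predictors is $2$. Define $M'$ in the same way with $-1$ and $-2$. All distributions below have response $0$ almost surely.

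\begin{theorem}\label{lower}
For this pair of algorithms and $n\ge2g+2$, the following hold.
\begin{enumerate}
\item[(a)] If $C\beta\le s_0\le\sqrt\beta/4$, there is a distribution with $s_0\le s\le\sqrt2s_0$ under which every unbiased test satisfies $\E|\varphi-\varphi_0|\ge c\beta/s$.
\item[(b)] For $0<\eta<1$, there is a distribution with $\Delta=\eta$ and $s^2=(1-\eta^2)/n$ under which $\U/\hat v^{1/2}$ is the ordinary $t$-statistic of $n$ independent signs, whereas every test of level $\alpha$ has power at most
\[
\alpha\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{n/(g+1)}.
\]
\end{enumerate}
\end{theorem}

Since $s^2\le\beta$, part~(a) covers, up to constants, the whole range in which Theorem~\ref{main}(b) is informative. Part~(b) is a version, for one fixed pair of algorithms, of the power bound of \citet[Theorem 2]{LB}.

\begin{proof}
(a) Let $P_t$ give mass $t$ to each of $\pm2$ and the remaining mass to $0$. Then $\Delta=0$, and $P_t$ is a limit of alternatives with unequal masses at $\pm2$. So an unbiased test has $\E(\varphi)=\alpha$ for all $0<t<1/2$. Let $N_\pm$ count the predictors equal to $\pm2$. The binomial variable $N=N_++N_-$ is sufficient and complete for this family, whence $\E(\varphi\mid N)=\alpha$ and
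\begin{equation}\label{neyman}
\E|\varphi-\varphi_0|\ge\E\bigl|\alpha-\E(\varphi_0\mid N)\bigr|.
\end{equation}

Take $\nu=s_0^2/\beta^2$ and $t=\nu/n\le1/(16m)$. By the choice of $C$, we may assume $\nu$ to be large. The first projection of $\Phi_0$ has variance $2t(1-t)^{2g}\ge t$, and $\V(\Phi_0)\le2mt$. Hence $\beta^2\nu\le s^2\le2\beta^2\nu$, as required.

Fix $N$ between $\nu$ and $4\nu$, and consider samples with $N_+,N_-\ge N/4$. On a set of size $k\in\{n-1,n\}$ containing $j_\pm$ predictors equal to $\pm2$, the $U$-statistic is $q(j_-)-q(j_+)$, where $q(j)=\binom{k-j}m/\binom km$. For $j\le n/(4m)$,
\[
q(j)-q(j+1)=q(j)\frac m{k-j}\ge\beta/2.
\]
So switching one predictor from $-2$ to $2$ raises the $U$-statistic by at least $\beta$. The case $k=n-1$ shows that the entries of $J_{[n]}$ belonging to $2$ and $-2$ differ by at least $\beta$. Therefore $\rho^2\ge N\beta^2/8$, and $\hat v^{1/2}=\rho+O(\beta/\sqrt N)$ by~\eqref{rho}.

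In~\eqref{grad}, at least $N/4$ equal summands belong to each of the values $\pm2$. Comparing the samples before and after a switch with their common subsample, we see that the switch changes $\rho$ by $O(\beta/\sqrt N)$. Thus $|\U|-z\hat v^{1/2}$ increases with $N_+$ on $[N/2,3N/4]$. It is also symmetric in $N_+$ and $N_-$, and negative if they are equal. Consequently, $\E(\varphi_0\mid N)$ lies within $O(e^{-N/8})$ of the set
\[
\mathscr T_N=\bigl\{2\Pr(\mathrm{Bin}(N,1/2)\ge j):j\in\mathbb Z\bigr\}.
\]
By the local limit theorem, the gaps of $\mathscr T_N$ in a fixed neighbourhood of $\alpha$ have length at least $cN^{-1/2}$. By Pascal's rule, $\mathscr T_{N+1}$ consists there of the midpoints of these gaps. So $\alpha$ has distance at least $cN^{-1/2}$ from one of $\mathscr T_N$ and $\mathscr T_{N+1}$. Under $P_t$, the range $\nu\le N\le3\nu$ has probability at least $1/2$, and consecutive values in it have probabilities of bounded ratio. Hence~\eqref{neyman} is at least $c\nu^{-1/2}\ge c\beta/s$.

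(b) Let $P$ give mass $(1\pm\eta)/2$ to $\pm1$. Then $\Phi$ equals the test predictor, $\U$ is the mean of the predictors, and $n\hat v$ is their sample variance. Let $P'$ be the mixture of $P$, with weight $1-t$, and the point mass at $-2$, with weight $t$. Under $P'$,
\[
\Delta=\frac{1+\eta}2\bigl((1-t)+(1-t)^m\bigr)-1.
\]
This vanishes for some $t\in(0,1)$, and then $(1-t)^m\ge(1-\eta)/(1+\eta)$. A test of level $\alpha$ satisfies $\alpha\ge\E_{P'}(\varphi)\ge(1-t)^n\E_P(\varphi)$, which is the claim.
\end{proof}

\begin{corollary}\label{root}
Fix $0<a<1$, and let $g$ depend on $n\ge2g+2$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every pair of algorithms, there are unbiased tests with $\E|\varphi-\varphi_0|\to0$ uniformly over the distributions satisfying $s\ge an^{-1/2}$.
\item[(ii)] $g=o(\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main}(b) shows that (ii) implies (i). If $g/\sqrt n$ has a finite positive limit along a subsequence, Theorem~\ref{lower}(a) with $s_0=\max(an^{-1/2},C\beta)$ contradicts (i). If $g/\sqrt n\to\infty$ along a subsequence, apply Theorem~\ref{lower}(b) with $\eta=n^{-1/2}$. The power of any test of level $\alpha$ is then at most $\alpha+o(1)$, whereas that of $\varphi_0$ tends to a limit greater than $\alpha$.
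\end{proof}

\section{The test in practice}\label{practice}

The test~\eqref{phi} is a function of the values $\Phi_0(S)$, so it needs no model fits beyond those of the complete leave-$p$-out estimator. Randomization cannot be avoided in general: if the two algorithms agree on a constant sample, the corresponding point mass is a null distribution, and an exact level forces $\varphi=\alpha$ on that sample. By~\eqref{compare}, however, randomization matters only when $\hat v$ is of order at most $\beta^2$ or when $|\U|$ is within $O(\beta)$ of the critical value.

Theorem~\ref{main} is an existence result. We have not optimized $L$, and the averages over blocks have too many terms to be evaluated in realistic samples. Whether the same guarantees can be obtained from an incomplete design, with a number of model fits polynomial in $n$ and $g$, remains open.

\end{document}
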